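# Allocating Scarce Resources by Weighted Lottery: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well an authority can choose a linear scoring rule for a weighted lottery in the fluid model of Gilmour, Jaillet, and Trichakis. Suppose that the number of resource types is fixed and that no rule serves more than a fixed fraction $\delta<1$ of any recipient type. Unless P = NP, the supremum of the approximation ratios achievable in polynomial time is exactly $1-\delta$ when rewards depend only on the recipient. It is exactly $(1-\delta)^2$ for general rewards and at least two resource types. A heuristic that ignores the effect of allocations on queue lengths reaches the second threshold. We then vary the scarcity assumption. If total supply is at most a fixed fraction, less than one, of every type's arrival rate, there is an approximation scheme whose exponent has optimal order under the Gap Exponential Time Hypothesis. If queues are only required to remain nonnegative, even an exponentially small ratio is NP-hard to achieve with one resource type. We also prove that the lottery has at most one steady state, as those authors conjectured.

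## 1. Introduction

Medicines, housing and university places are sometimes rationed by drawing lots. In a *weighted lottery*, an authority gives each waiting recipient a score and awards each arriving resource with probability proportional to that score. To keep the system transparent, the score is computed as a weighted sum of observable properties. The design problem is to choose the weights.

The effect of this choice is indirect. Raising the score of a recipient type shortens its queue, which leaves fewer of its members in the next draw. Gilmour, Jaillet, and Trichakis (n.d.), henceforth GJT, capture this feedback in a fluid model (see also Gilmour, 2023, Chapter 2). They write the design problem as a nonconvex bilinear program and solve instances with about 15 types. They also report small optimality gaps for a projection heuristic on random data. They prove neither a performance guarantee nor a hardness result for the lottery problem itself.

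This paper asks how far those results can be improved. With one resource type and no feedback, the problem is a linear-fractional program and can be solved in polynomial time. One might therefore expect that a better algorithm could correct for most of the feedback. We show that this is false in the worst case, and we compute exactly how much reward is lost.

### 1.1. Contributions

Section 2 describes the model and proves uniqueness of its steady state. It introduces two measures of scarcity: a bound $\delta$ on the fraction of any recipient type that is served, and the ratio $\rho$ of total supply to the smallest arrival rate.

Section 3 contains the main lower bounds, and Section 4 gives heuristics that match them. Section 5 shows what happens when the assumptions are strengthened or removed.

The table summarizes the results. Here $J$ is the number of resource types, $N$ is the input length, and $\epsilon>0$ is any constant. The hardness statements assume P ≠ NP unless another hypothesis is named.

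| Setting | Achievable | Not achievable |
|---|---|---|
| Fixed $\delta<1$, fixed $J$, rewards depend only on the recipient | ratio $1-\delta-\epsilon$ | ratio $1-\delta+\epsilon$ |
| Fixed $\delta<1$, fixed $J\ge2$, general rewards | ratio $(1-\delta)^2-\epsilon$ | ratio $(1-\delta)^2+\epsilon$ |
| Fixed $\rho<1$, fixed $J$ | ratio $1-\epsilon$ in time $N^{O(1/\epsilon)}$ | the same in time $f(\epsilon)N^{o(1/\epsilon)}$ (Gap-ETH) |
| Nonnegative queues only, $J=1$ | | ratio $2^{-N^{1-\epsilon}}$ |
| Fixed $\rho<1$, two recipient types, growing $J$ | | ratio $J^{-1+\epsilon}$ |

### 1.2. Related Literature

The closest work is GJT. For the *priority* mechanism, they prove NP-hardness by a reduction from the maximum feasible subsystem problem of Amaldi and Kann (1995). That reduction needs many resource types, and the priority problem can be solved by enumeration when $J$ is fixed. We are not aware of an earlier hardness result or approximation guarantee for their lottery problem.

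Bertsimas, Farias, and Trichakis (2013) and Ding, McCormick, and Nagarajan (2021) design scoring rules for priority mechanisms. Aveklouris, DeValve, Stock, and Ward (2021) and Arnosti, Niazadeh, Nuti, and Simon (2026) analyze priority policies for matching with abandonment. Our question concerns randomized allocation with scores confined to a given linear family.

Several of our tools come from elsewhere. Encoding a two-prover game as a quadratic program over a polytope goes back to Feige and Lovász (1992) and Bellare and Rogaway (1995), and Brieden (2002) proves inapproximability of norm maximization over polytopes. Lemma 2 is a variant of these results. The new step is a pair of queueing systems that convert such a gap into exactly the loss suffered by the heuristics.

Our algorithms enumerate a few linear forms on a geometric grid, as in the low-rank optimization of Mittal and Schulz (2013). Proposition 6 uses the two-coordinates-per-vertex encoding of cliques familiar from parameterized geometry (Giannopoulos, Knauer, Rote, & Werner, 2009; Knauer, König, & Werner, 2013). Proposition 7 adapts the independent-set approach of Désir, Goyal, and Zhang (2022) for mixtures of logit models. The steady state is a matrix scaling in the sense of Sinkhorn (1967), and our uniqueness proof is the standard extremal-ratio argument for such systems.

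## 2. Allocating Resources with a Weighted Lottery

This section restates the lottery model of GJT and makes the notion of scarcity quantitative.

### 2.1. Fluid Model

Recipient type $i\in[I]$ has arrival rate $\lambda_i>0$ and attrition rate $q_i>0$. Resource type $j\in[J]$ has arrival rate $\mu_j>0$. The pair $(i,j)$ has a reward $R_{ij}\ge0$ and properties $\mathbf f_{ij}\in\mathbb R^K$. All data are rational, with total encoding length $N$.

A rule $\mathbf w\in\mathbb R^K$ produces scores $s_{ij}=\mathbf w^\intercal\mathbf f_{ij}$. The rule is *admissible* if all scores are nonnegative and each resource type has at least one positive score, so that its lottery is defined. We assume that the set $\mathcal W$ of admissible rules is nonempty. Write

$$a_{ij}=\frac{\lambda_i s_{ij}}{q_i},\qquad b_j=\sum_i a_{ij},\qquad y_{ij}=\frac{a_{ij}}{b_j}.$$

Both $a_{ij}$ and $b_j$ are linear in $\mathbf w$. The *nominal share* $y_{ij}$ is the share of resource $j$ that type $i$ would receive if allocations did not shorten the queues.

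Let $L_i$ be the length of queue $i$, and let $\ell_i=q_iL_i/\lambda_i$ be its relative length. The allocation fractions and the fraction of type $i$ that is served are

$$x_{ij}(\boldsymbol\ell)=\frac{y_{ij}\ell_i}{\sum_k y_{kj}\ell_k},\qquad p_i(\boldsymbol\ell)=\frac1{\lambda_i}\sum_j\mu_jx_{ij}(\boldsymbol\ell).\tag{1}$$

**Definition 1** (Steady State). *A steady state of an admissible rule is a vector $\boldsymbol\ell>\mathbf 0$ with $\ell_i+p_i(\boldsymbol\ell)=1$ for every $i$.*

This is the fixed-point condition in Equation (29) of GJT, with nonnegative queues. Requiring positivity loses nothing, because $\ell_i=0$ would give $p_i=0$.

An equivalent description will be useful. Put $t_j=\mu_j/\sum_k a_{kj}\ell_k$. Substitution in (1) shows that steady states correspond to the vectors $\mathbf t>\mathbf 0$ satisfying

$$u_{ij}=\frac{t_js_{ij}}{q_i},\qquad \ell_i=\frac1{1+\sum_j u_{ij}},\qquad \sum_i\lambda_iu_{ij}\ell_i=\mu_j\quad\forall j.\tag{2}$$

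The flow of resource $j$ to type $i$ is then $\lambda_iu_{ij}\ell_i$, and

$$p_i=\phi\Big(\sum_j u_{ij}\Big),\qquad\text{where }\phi(u)=\frac{u}{1+u}.$$

GJT conjecture, with numerical support, that the fixed point is unique. The following stronger statement is proved in Appendix A.

**Proposition 1** (Uniqueness and Stability). *Let $\boldsymbol\ell$ be a steady state of an admissible rule. Suppose $\hat{\boldsymbol\ell}>\mathbf 0$ satisfies $|\hat\ell_i+p_i(\hat{\boldsymbol\ell})-1|\le\tau$ for all $i$, and put $\theta=\tau/\min_k\ell_k$. Then, for all $i$ and $j$,*

$$|\hat\ell_i/\ell_i-1|\le\theta\qquad\text{and}\qquad x_{ij}(\boldsymbol\ell)\ge(1-2\theta)\,x_{ij}(\hat{\boldsymbol\ell}).$$

*In particular, each admissible rule has at most one steady state.*

### 2.2. Scarcity and the Optimization Problem

GJT assume that no rule available to the authority drives a queue negative. We impose this throughout in the following form.

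**Assumption 1** (Scarce Resources). *Every admissible rule has a steady state.*

The reward rate $V(\mathbf w)=\sum_{i,j}\mu_jR_{ij}x_{ij}$, evaluated at the steady state, is therefore well defined.

**Problem 1** (Lottery Optimization).

$$V^*=\sup_{\mathbf w\in\mathcal W}V(\mathbf w).$$

An algorithm *achieves ratio* $\alpha$ if it always returns an admissible rule with $V(\mathbf w)\ge\alpha V^*$. Rewards are *recipient-based* if $R_{ij}=R_i$ for all $j$. This is automatic when $J=1$.

**Definition 2** (Scarcity Level and Load). *For $\delta\in(0,1)$, an instance is $\delta$-scarce if $p_i\le\delta$ for all $i$ in the steady state of every admissible rule. The load of an instance is $\rho=\sum_j\mu_j/\min_i\lambda_i$.*

An instance with load $\rho<1$ satisfies Assumption 1 and is $\rho$-scarce. To see this, apply Brouwer's theorem to $\boldsymbol\ell\mapsto\mathbf 1-\mathbf p(\boldsymbol\ell)$ on $[1-\rho,1]^I$, as in the existence argument of GJT. A $\delta$-scarce instance can have large load, because the available rules may be unable to concentrate supply on a few types.

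## 3. Complexity of Optimization

This section states the main result and describes the construction behind it.

**Proposition 2** (Approximation Thresholds: Lower Bounds). *Fix a rational $\delta\in(0,1)$ and any $\epsilon>0$. On $\delta$-scarce instances:*

1. *for every fixed $J\ge1$, it is NP-hard to achieve ratio $1-\delta+\epsilon$ with recipient-based rewards;*
2. *for every fixed $J\ge2$, it is NP-hard to achieve ratio $(1-\delta)^2+\epsilon$ with general rewards.*

*Both statements hold even if $\lambda_i=q_i=1$ for all $i$ and all rewards $R_{ij}$ lie in $\{0,1\}$.*

The idea is to force the authority to give a fixed total score to recipients who earn no reward. If it concentrates that score on a few types, their queues shorten and they win fewer draws. If it spreads the score over many types, their queues stay long. Linear restrictions on the scores make it hard to decide whether concentration is possible.

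### 3.1. Concentrating Scores

Partition $[n]$ into $m$ nonempty blocks. A *block polytope* is a set

$$\mathcal P=\{\mathbf z\in\mathbb R^n_+:\ \mathbf E\mathbf z=\mathbf 0,\ \text{the coordinates in each block sum to }1\},$$

where $\mathbf E$ is a rational matrix. The *concentration* of $\mathbf z\in\mathcal P$ is $\|\mathbf z\|_2^2/m$. It is at most one, with equality exactly at binary points.

**Lemma 1** (Label Cover; Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998). *For every $\kappa>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a bipartite graph with equal left degrees and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labelling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. The task is to distinguish inputs where some labelling satisfies every edge from inputs where no labelling satisfies more than a fraction $\kappa$ of the edges.*

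**Lemma 2** (Concentration Gap). *For every fixed $\kappa\in(0,1)$, it is NP-hard to distinguish block polytopes that contain a binary point from those in which every point has concentration at most $\kappa$.*

Lemma 2 is proved in Appendix B. We may assume that $\mathcal P$ is nonempty and $n>m$, since linear programming settles the other cases.

### 3.2. Two Lottery Instances

Given $\mathcal P$, consider the subspace of vectors with $\mathbf E\mathbf z=\mathbf 0$ and equal block sums. Let $\mathbf w$ be the coordinates of $\mathbf z$ in a rational basis of this subspace, and let $z_0$ be the common block sum. Then $z_0,z_1,\dots,z_n$ are linear functions of $\mathbf w$, and any linear combination of them can serve as a score.

Fix a rational $\xi\in(0,1/3)$ and put

$$U=\frac{\delta}{1-\delta},\qquad \eta=\xi(1-\delta)^2.$$

For each $i\in[n]$, create a *competitor* type $i$ and a *beneficiary* type $i'$. All arrival and attrition rates of recipients equal one. The supplies and scores are as follows.

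| | Resource 1 | Resource 2 |
|---|---|---|
| Supply | $\delta m$ | $\delta(n-m)$ |
| Score of competitor $i$ | $z_i$ | $0$ |
| Score of beneficiary $i'$ | $\eta z_i$ | $z_0-z_i$ |

Giving resource 1 to a beneficiary earns reward one. Every other match earns zero. **Instance A** contains only resource 1, and **Instance B** contains both resources.

In either instance, a rule is admissible exactly when $\mathbf z\ge\mathbf 0$ and $\mathbf z\ne\mathbf 0$. Scaling a rule does not affect the lottery, so we set $z_0=1$ and identify admissible rules with points of $\mathcal P$.

**Lemma 3** (Reward and Concentration). *Both instances are $\delta$-scarce. Let $\mathbf z\in\mathcal P$.*

1. *If $\mathbf z$ is binary, then $V\ge(1-3\xi)\eta mU$ in both instances.*
2. *If $\mathbf z$ has concentration at most $\kappa\le1$, then*

$$V\le\eta mU\,\frac{1-\delta}{1-\kappa\delta}\ \text{ in Instance A},\qquad V\le\eta mU\,\frac{(1-\delta)(1-\delta+2\kappa)}{1-\kappa\delta}\ \text{ in Instance B}.$$

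Appendix B proves Lemma 3 and deduces Proposition 2. The following example shows where the two factors of $1-\delta$ arise.

**Example 1.** Take one block, no further equations, large $n$ and small $\xi$. Under a binary rule, the only competitor with a positive score has relative queue length close to $1-\delta$. Under the uniform rule, every competitor has relative length close to one. The beneficiaries therefore face more competition under the uniform rule, which costs one factor of $1-\delta$.

Now add resource 2. Under a binary rule, it bypasses the one beneficiary who can receive resource 1. Under the uniform rule, it shortens every beneficiary's queue to about $1-\delta$, which costs the second factor. In both cases the beneficiaries' total *nominal* share of resource 1 is $\eta/(1+\eta)$.

## 4. Heuristics for Lottery Allocation

This section shows that both thresholds in Proposition 2 are exact. The projection heuristic of GJT, which fits scores to rewards by least squares, does not suffice for this purpose.

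**Example 2.** Take $J=1$ and $I=K=2$, with unit vectors as properties. Set $\mathbf q=(1,1)$, $\boldsymbol\lambda=(1,\theta^{-2})$, $\mu_1=\delta$ and $\mathbf R=(1,\theta)$, where $\theta\in(0,1)$. The load is $\delta$. The projection fits the rewards perfectly and returns scores proportional to $(1,\theta)$. Its nominal shares are proportional to $(1,1/\theta)$, so (1) bounds its reward by $2\delta\theta/(1-\delta)$. The rule $(1,0)$ earns $\delta$. The ratio of the two rewards tends to zero with $\theta$.

### 4.1. Two Surrogate Objectives

The *queue-blind heuristic* ignores feedback and maximizes

$$V_0(\mathbf w)=\sum_{i,j}\mu_jR_{ij}y_{ij}.$$

For recipient-based rewards, the *concave heuristic* maximizes

$$V_1(\mathbf w)=\sum_iR_i\lambda_i\,\phi\Big(\frac1{\lambda_i}\sum_j\mu_jy_{ij}\Big).$$

This objective accounts for the shortening of a type's own queue, but not for the shortening of the queues it competes with.

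### 4.2. Analysis

In a $\delta$-scarce instance, every $\ell_i$ lies in $[1-\delta,1]$, and so does every average $D_j=\sum_ky_{kj}\ell_k$. Since $x_{ij}=y_{ij}\ell_i/D_j$,

$$(1-\delta)V_0(\mathbf w)\le V(\mathbf w)\le\frac{V_0(\mathbf w)}{1-\delta}.\tag{3}$$

With recipient-based rewards, (2) gives $V=\sum_iR_i\lambda_i\phi(\sum_ju_{ij})$, where $u_{ij}=\mu_jy_{ij}/(\lambda_iD_j)$. The function $\phi$ is increasing and concave, with $\phi(0)=0$. Hence

$$(1-\delta)V(\mathbf w)\le V_1(\mathbf w)\le V(\mathbf w).\tag{4}$$

Appendix C shows how to maximize either surrogate within a factor $1-\epsilon$ by linear programming. Together with (3) and (4), this gives the next result.

**Proposition 3** (Approximation Thresholds: Algorithms). *Fix a rational $\delta\in(0,1)$. On $\delta$-scarce instances, for any rational $\epsilon\in(0,1)$, the following ratios can be achieved in time $(N/\epsilon)^{O(J)}$:*

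1. *$(1-\epsilon)(1-\delta)$ for recipient-based rewards, by the concave heuristic;*
2. *$(1-\epsilon)(1-\delta)^2$ for general rewards, by the queue-blind heuristic.*

For example, if no type can have more than a fifth of its arrivals served, the thresholds are 80% and 64%.

## 5. Modifying the Assumptions

The thresholds concern a fixed scarcity level and a fixed number of resource types. This section examines both conditions.

### 5.1. Bounded Load

The hard instances in Section 3 have enough supply to shorten many queues at once. In general $\sum_ip_i\le\rho$, so a bounded load limits the number of queues that can be shortened appreciably. An algorithm can then enumerate those queues.

**Proposition 4** (Approximation Scheme). *Fix a rational $\delta\in(0,1)$. On $\delta$-scarce instances with load $\rho$, ratio $1-\epsilon$ can be achieved in time*

$$(I+1)^{24\rho/(\epsilon(1-\delta)^2)}\,(N/\epsilon)^{O(J)}.$$

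For fixed $J$ and fixed $\rho<1$, this is $N^{O(1/\epsilon)}$. To show that the exponent has the right order, we use two standard hypotheses.

The *Exponential Time Hypothesis* (ETH) implies that, for some $c'>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{c'M})$ (Impagliazzo, Paturi, & Zane, 2001). *Gap-ETH* asserts that, for some $c,c'>0$, this remains true when the formula is promised either to be satisfiable or to have at least $cM$ clauses violated by every assignment (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Proposition 5** (Running Time Lower Bound). *Fix a rational $\rho\in(0,1)$ and consider instances with $J=1$ and load $\rho$. Under Gap-ETH, no algorithm achieves ratio $1-\epsilon$ in time $f(\epsilon)N^{o(1/\epsilon)}$, for any function $f$. Under ETH, none does so in time $f(\epsilon)N^{o(1/\sqrt\epsilon)}$.*

Propositions 4 and 5 are proved in Appendix D.

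### 5.2. No Bound on the Fraction Served

Under Assumption 1 alone, queues may come arbitrarily close to emptying. No useful guarantee is then possible.

**Proposition 6** (Inapproximability under Assumption 1). *Fix $c\in(0,1)$ and consider instances with $J=1$ that satisfy Assumption 1. It is NP-hard to achieve ratio $2^{-N^c}$. Under ETH, this ratio cannot be achieved in time $f(K)N^{o(K)}$ for any computable $f$. Both statements hold even if total recipient arrivals must exceed total supply by any prescribed constant factor.*

The proof is in Appendix E. The last sentence explains why Definition 2 measures scarcity type by type: aggregate scarcity is not enough.

### 5.3. Many Resource Types

The restriction to fixed $J$ is also necessary for a constant ratio. Here the difficulty comes from the sum of ratios in $V_0$, and feedback plays no part.

**Proposition 7.** *Fix a rational $\rho\in(0,1)$ and $\epsilon\in(0,1)$. When $J$ is part of the input, it is NP-hard to achieve ratio $J^{-1+\epsilon}$, even with two recipient types, load $\rho$ and recipient-based rewards.*

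The proof is in Appendix F.

## 6. Discussion and Conclusions

For a fixed number of resource types and a fixed scarcity level, we have determined the approximability of the lottery problem exactly. With general rewards and at least two resource types, no polynomial-time algorithm improves by a constant on the worst-case ratio obtained by ignoring feedback, unless P = NP.

These are worst-case results, and they are consistent with the small gaps that GJT observe on random data. The instances in Proposition 2 have many recipient types and many properties. They also use the freedom, allowed by GJT, to choose weights of either sign as long as the scores are nonnegative. We have not determined the thresholds for narrower families of rules. For an authority that needs a guarantee, the results identify two useful quantities: the largest fraction of any type that a rule can serve, and total supply relative to the smallest type.

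## A. Uniqueness of the Steady State

*Proof of Proposition 1.* Let $i$ maximize $\hat\ell_i/\ell_i$, and call this ratio $c$. For every $j$,

$$x_{ij}(\hat{\boldsymbol\ell})=\frac{c\,y_{ij}\ell_i}{\sum_ky_{kj}\hat\ell_k}\ge\frac{c\,y_{ij}\ell_i}{c\sum_ky_{kj}\ell_k}=x_{ij}(\boldsymbol\ell).$$

Thus $p_i(\hat{\boldsymbol\ell})\ge p_i(\boldsymbol\ell)=1-\ell_i$. It follows that $\hat\ell_i-\ell_i\le\tau$, and so $c\le1+\theta$. At an index minimizing the ratio, the inequalities reverse and show that the minimum is at least $1-\theta$.

If $\theta<1$, Equation (1) now gives

$$x_{ij}(\boldsymbol\ell)\ge\frac{1-\theta}{1+\theta}\,x_{ij}(\hat{\boldsymbol\ell})\ge(1-2\theta)\,x_{ij}(\hat{\boldsymbol\ell}).$$

If $\theta\ge1$, the claimed inequality is trivial. Taking $\tau=0$ proves uniqueness. □

## B. Approximation Lower Bounds

*Proof of Lemma 2.* Take an instance from Lemma 1 with $m$ left vertices. For each left vertex $v$, create a block of coordinates $z_{v\sigma}$ indexed by $\sigma\in\Sigma$. For each right vertex $v'$ and each $\sigma'\in\Sigma'$, require the sum

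$$\sum_{\sigma:\ \pi_e(\sigma)=\sigma'}z_{v\sigma}$$

to take the same value on all edges $e=(v,v')$ at $v'$. These are homogeneous linear equations. Denote the common value by $\bar z_{v'\sigma'}$.

A labelling that satisfies every edge gives a binary point of the polytope. Conversely, take any point $\mathbf z$. Label the vertices independently, using the distributions $\mathbf z_v$ on the left and $\bar{\mathbf z}_{v'}$ on the right. An edge $e=(v,v')$ is satisfied with probability

$$\sum_\sigma z_{v\sigma}\,\bar z_{v'\pi_e(\sigma)}\ge\sum_\sigma z_{v\sigma}^2.$$

Since the left degrees are equal, the expected fraction of satisfied edges is at least $\|\mathbf z\|_2^2/m$. If no labelling satisfies more than a fraction $\kappa$, every point therefore has concentration at most $\kappa$. □

*Proof of Lemma 3.* We first check scarcity. Each recipient's scores sum to at most one over the resources, and each supply satisfies $\mu_j\le\delta\sum_k s_{kj}$, where $k$ ranges over all recipient types. For $\mathbf t\in[0,U]^J$, define $\ell_k(\mathbf t)=1/(1+\sum_jt_js_{kj})$. Then $\ell_k(\mathbf t)\ge1/(1+U)=1-\delta$. Consequently the continuous map

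$$\mathbf t\longmapsto\left(\frac{\mu_j}{\sum_ks_{kj}\ell_k(\mathbf t)}\right)_{j}$$

sends $[0,U]^J$ into $(0,U]^J$. Brouwer's theorem gives a solution of (2) with $t_j\le U$ and $\ell_k\ge1-\delta$. By Proposition 1 it is the only steady state, so both instances are $\delta$-scarce. In both, the reward is

$$V=\eta t_1\sum_{i=1}^nz_i\ell_{i'}.\tag{5}$$

*Binary points.* Exactly $m$ coordinates equal one, and the corresponding beneficiaries have score zero for resource 2. The balance equation for resource 1 and the reward are therefore

$$\phi(t_1)+\phi(\eta t_1)=\delta,\qquad V=m\,\phi(\eta t_1).$$

We have $\phi(\eta t_1)\le\eta t_1\le\eta U=\xi\delta(1-\delta)$. Hence $\phi(t_1)\ge\delta(1-\xi)$ and $1-\phi(t_1)\le(1-\delta)(1+\xi)$, which give $t_1\ge U(1-\xi)/(1+\xi)$. Thus

$$V\ge\frac{m\eta t_1}{1+\xi}\ge\eta mU\,\frac{1-\xi}{(1+\xi)^2}\ge(1-3\xi)\,\eta mU.$$

*The first factor.* Suppose $\sum_iz_i^2\le\kappa m$. The competitors receive at most the whole supply of resource 1. Jensen's inequality with weights $z_i/m$ gives

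$$\delta m\ge\sum_i\frac{t_1z_i}{1+t_1z_i}\ge\frac{t_1m}{1+t_1\sum_iz_i^2/m}\ge\frac{t_1m}{1+\kappa t_1}.$$

In both instances, therefore,

$$t_1\le\frac{\delta}{1-\kappa\delta}=U\,\frac{1-\delta}{1-\kappa\delta}.\tag{6}$$

Substituting (6) and $\ell_{i'}\le1$ in (5) proves the bound for Instance A.

*The second factor.* In Instance B, each beneficiary receives resource 2 at rate at most $\phi(t_2(1-z_i))\le\phi(t_2)$. Hence $\delta(n-m)\le n\phi(t_2)$. The Cauchy–Schwarz inequality gives $m^2\le n\kappa m$, so $m/n\le\kappa$. Together these imply

$$\frac1{1+t_2}=1-\phi(t_2)\le1-\delta+\frac{\delta m}{n}\le1-\delta+\kappa.$$

The function $z\mapsto1/(1+t_2(1-z))$ is convex on $[0,1]$, so

$$\ell_{i'}\le\frac1{1+t_2(1-z_i)}\le z_i+\frac{1-z_i}{1+t_2}\le z_i+1-\delta+\kappa.$$

Therefore $\sum_iz_i\ell_{i'}\le m(1-\delta+2\kappa)$. Substituting this and (6) in (5) proves the bound for Instance B. □

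*Proof of Proposition 2.* Use Instance A with $\alpha=1-\delta$ for the first statement, and Instance B with $\alpha=(1-\delta)^2$ for the second. As $\kappa$ and $\xi$ tend to zero, the upper bound in Lemma 3 divided by the lower bound tends to $\alpha$. Fix rational $\kappa$ and $\xi$ for which this quotient is less than $\alpha+\epsilon$.

Given a block polytope, construct the instance in polynomial time and run an algorithm with ratio $\alpha+\epsilon$. If the polytope has a binary point, Lemma 3 forces the returned rule to have concentration greater than $\kappa$. In the other case of Lemma 2, no such rule exists. Computing the concentration of the output distinguishes the two cases.

To obtain any larger fixed $J$, split resource 1 into identical types that share its supply. This changes neither the function $\mathbf p(\boldsymbol\ell)$ nor the reward. □

## C. Optimizing the Surrogates

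The ratios between the column sums $b_j$ may be unbounded over $\mathcal W$. We first show that a bounded range suffices.

**Lemma 4.** *For rational $\zeta\in(0,1)$, one can compute a number $B\ge1$, with $\log B$ polynomial in $N$ and $\log(1/\zeta)$, that has the following property. For each $\mathbf w\in\mathcal W$ there is $\mathbf w'\in\mathcal W$ such that, for all $i$ and $j$,*

$$1\le b_j(\mathbf w')\le B\qquad\text{and}\qquad y_{ij}(\mathbf w')\ge(1-\zeta)\,y_{ij}(\mathbf w).$$

*Proof.* The nonnegative matrices of the form $\mathbf a(\mathbf w)$ constitute a rational polyhedral cone. By Cramer's rule, it is generated by nonnegative integer matrices whose entries sum to at most a computable bound $H=2^{\mathrm{poly}(N)}$. By Carathéodory's theorem,

$$\mathbf a(\mathbf w)=\sum_{h=1}^dc_h\mathbf g^h,\qquad c_1\ge\dots\ge c_d>0,\qquad d\le IJ,$$

where the $\mathbf g^h$ are generators. Put $Q=IJH/\zeta$. Define $c'_d=1$ and $c'_h/c'_{h+1}=\min(c_h/c_{h+1},Q)$, and choose $\mathbf w'$ with $\mathbf a(\mathbf w')=\sum_hc'_h\mathbf g^h$. Every column sum of this matrix lies between $1$ and $B=IJHQ^{IJ}$.

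Fix $j$, and let $k$ be the first index for which column $j$ of $\mathbf g^k$ is nonzero. For $h\ge k$ we have $c'_h/c'_k\ge c_h/c_k$. If this inequality is strict, one of the intervening ratios was replaced by $Q$, and so $c'_h/c'_k\le1/Q$. It follows that

$$\frac{a_{ij}(\mathbf w')}{c'_k}\ge\frac{a_{ij}(\mathbf w)}{c_k},\qquad \frac{b_j(\mathbf w')}{c'_k}\le\frac{b_j(\mathbf w)}{c_k}+\frac{dH}{Q}\le(1+\zeta)\frac{b_j(\mathbf w)}{c_k}.$$

The last step uses $b_j(\mathbf w)/c_k\ge1$. Dividing the two inequalities proves the claim. □

For $\xi>0$, let $\Gamma$ be the set of integer powers of $1+\xi$ in $[1-\delta,(1+\xi)B]$. Each number in $[1-\delta,B]$ belongs to $[\sigma/(1+\xi),\sigma]$ for some $\sigma\in\Gamma$.

*Proof of Proposition 3.* Take $\zeta=\xi=\epsilon/3$. Let $\hat\phi$ interpolate $\phi$ linearly at $0,\xi,\dots,\xi\lceil U/\xi\rceil$ and be constant afterwards. It is concave and nondecreasing, and $\hat\phi\le\phi$. On an interpolation interval $[v,v+\xi]$, concavity gives, for $u>0$,

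$$\frac{\hat\phi(u)}u\ge\frac1{1+v+\xi}\ge\frac1{(1+u)(1+\xi)}.$$

Thus $\hat\phi\ge\phi/(1+\xi)$ on $[0,U]$. This interval contains every argument of $\phi$ in $V_1$, because $\sum_j\mu_jy_{ij}/\lambda_i\le\sum_ju_{ij}\le U$.

Let $G(\mathbf y)$ denote either $V_0$, or $V_1$ with $\hat\phi$ in place of $\phi$, viewed as a function of a nonnegative matrix $\mathbf y$. In both cases $G$ is nondecreasing and concave with $G(\mathbf 0)=0$. Hence $G(\theta\mathbf y)\ge\theta G(\mathbf y)$ for $\theta\in[0,1]$. For each $\boldsymbol\sigma\in\Gamma^J$, solve

$$\max_{\mathbf w}\ G\big([a_{ij}(\mathbf w)/\sigma_j]\big)\quad\text{subject to}\quad \mathbf a(\mathbf w)\ge\mathbf 0,\qquad \frac{\sigma_j}{1+\xi}\le b_j(\mathbf w)\le\sigma_j\quad\forall j.$$

Each problem can be written as a linear program of size polynomial in $N/\epsilon$, and there are $(N/\epsilon)^{O(J)}$ of them. Every feasible rule is admissible and satisfies $y_{ij}/(1+\xi)\le a_{ij}/\sigma_j\le y_{ij}$. By Lemma 4, the best solution $\hat{\mathbf w}$ satisfies

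$$G(\mathbf y(\hat{\mathbf w}))\ge\frac{1-\zeta}{1+\xi}\,G(\mathbf y(\mathbf w))\qquad\forall\,\mathbf w\in\mathcal W.$$

So $\hat{\mathbf w}$ maximizes the surrogate within a factor $(1-\zeta)/(1+\xi)^2\ge1-\epsilon$. Inequalities (3) and (4) complete the proof. □

## D. Instances with Bounded Load

*Proof of Proposition 4.* We first bound the column sums and then enumerate approximate queue lengths.

*Bounding the column sums.* Apply Lemma 4 with $\zeta=\epsilon(1-\delta)^2/(8(1+\rho))$. Take $\mathbf w\in\mathcal W$ with steady state $\boldsymbol\ell$, and use primes for quantities computed from $\mathbf w'$.

Each column of $\mathbf y'-(1-\zeta)\mathbf y$ is nonnegative and sums to $\zeta$. Hence $\sum_ky'_{kj}\ell_k\le D_j+\zeta$. Since $D_j\ge1-\delta$, we obtain

$$x'_{ij}(\boldsymbol\ell)\ge(1-\zeta_1)\,x_{ij}(\boldsymbol\ell),\qquad\text{where }\zeta_1=\frac{2\zeta}{1-\delta}.$$

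The columns of both allocation matrices sum to one, so corresponding entries differ by at most $\zeta_1$. Thus $|\ell_i+p'_i(\boldsymbol\ell)-1|\le\rho\zeta_1$ for all $i$. Proposition 1, applied to $\mathbf w'$, yields

$$V(\mathbf w')\ge\Big(1-\frac{2\rho\zeta_1}{1-\delta}\Big)(1-\zeta_1)\,V(\mathbf w)\ge\Big(1-\frac\epsilon2\Big)V(\mathbf w).\tag{7}$$

*The algorithm.* Put $\xi=\epsilon(1-\delta)^2/24$ and $\beta=\xi/(1-\delta)$. Enumerate the vectors $\hat{\boldsymbol\ell}=\mathbf 1-\xi\mathbf n$ for which $\mathbf n\in\mathbb Z_+^I$, $\sum_in_i\le\rho/\xi$ and every $\hat\ell_i\ge1-\delta$. There are at most $(I+1)^{\rho/\xi}$ of them. For each such vector and each $\boldsymbol\sigma\in\Gamma^J$, set $\hat x_{ij}=a_{ij}(\mathbf w)\hat\ell_i/\sigma_j$ and solve the linear program

$$\begin{aligned}\max_{\mathbf w}\quad&\sum_{i,j}\mu_jR_{ij}\hat x_{ij}\\ \text{subject to}\quad&\mathbf a(\mathbf w)\ge\mathbf 0,\qquad \frac1{1+\xi}\le\sum_i\hat x_{ij}\le1&&\forall j,\\ &\Big|\hat\ell_i+\frac1{\lambda_i}\sum_j\mu_j\hat x_{ij}-1\Big|\le3\beta&&\forall i.\end{aligned}$$

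Return the rule with the largest objective value. The running time is as stated.

*Some program has a large value.* Take an admissible rule with all $b_j\in[1,B]$, and let $\boldsymbol\ell$ be its steady state. Set $n_i=\lfloor p_i/\xi\rfloor$. This choice is enumerated, since $\sum_ip_i\le\rho$ and $\ell_i\le\hat\ell_i\le\ell_i+\xi$. Moreover $\hat\ell_i/\ell_i\in[1,1+\beta]$.

Each sum $\sum_ia_{ij}\hat\ell_i$ lies in $[1-\delta,B]$, so some $\boldsymbol\sigma\in\Gamma^J$ satisfies the column constraints. For that choice,

$$(1-2\beta)\,x_{ij}(\boldsymbol\ell)\le\hat x_{ij}\le(1+\beta)\,x_{ij}(\boldsymbol\ell).$$

The left side of the last constraint is then at most $\xi+2\beta p_i\le3\beta$. So the rule is feasible, with objective at least $1-2\beta$ times its true reward.

*The returned rule earns nearly its objective.* Any feasible rule is admissible and satisfies $\hat x_{ij}\le x_{ij}(\hat{\boldsymbol\ell})\le(1+\xi)\hat x_{ij}$. The last constraint also implies $\sum_j\mu_j\hat x_{ij}/\lambda_i\le2$. Hence

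$$|\hat\ell_i+p_i(\hat{\boldsymbol\ell})-1|\le3\beta+2\xi\le5\beta.$$

By Proposition 1, the true reward is at least $1-10\beta/(1-\delta)$ times the objective. Finally, $2\beta+10\beta/(1-\delta)\le\epsilon/2$. Combining this with (7) gives ratio $1-\epsilon$. □

*Proof of Proposition 5.* Fix a large integer $m$, and take a 3-CNF formula with $M\ge m$ clauses. Divide the clauses into $m$ nonempty groups of size at most $2M/m$. For each group, create a block with one coordinate for every assignment of its variables that satisfies its clauses. Whenever a variable occurs in two groups, require the two blocks to put equal mass on assignments that make it true.

If a block or the resulting polytope is empty, the formula is unsatisfiable. If $n=m$, the only candidate assignment can be checked directly. Otherwise we have a nonempty block polytope with $m<n\le m2^{6M/m}$. A satisfying assignment gives a binary point.

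For any point of the polytope, call a block *heavy* if one of its coordinates exceeds $1/2$. The corresponding assignments of the heavy blocks agree on shared variables. A single assignment therefore satisfies all clauses in heavy blocks. Each remaining block contributes at most $1/2$ to $\|\mathbf z\|_2^2$. This has two consequences.

- If the formula is unsatisfiable, some block is not heavy, so the concentration is at most $\kappa=1-1/(2m)$.
- If every assignment violates at least $cM$ clauses, then at least $cm/2$ blocks are not heavy, so the concentration is at most $\kappa=1-c/4$. We may take $c$ rational.

With the relevant $\kappa$, construct Instance A using

$$\delta=\rho/m,\qquad g=(1-\kappa)\delta,\qquad \xi=g/8.$$

Its load is $\rho$. We have $(1-\delta)/(1-\kappa\delta)\le1-g$, whereas $(1-g/2)(1-3\xi)>1-g$. By Lemma 3, an algorithm with ratio $1-g/2$ returns a point of concentration greater than $\kappa$ whenever the formula is satisfiable. It therefore distinguishes the two cases.

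The required accuracy is $\epsilon=c\rho/(8m)$ under Gap-ETH and $\epsilon=\rho/(4m^2)$ under ETH. The size of the instance and the time to construct it are $(M2^{M/m})^{O(1)}$, with an exponent independent of $m$. Either of the excluded running times thus has the form $f(\epsilon)(M2^{M/m})^{o(m)}$. For a sufficiently large constant $m$, the total time is $O(2^{c'M})$, contradicting the corresponding hypothesis. □

## E. Inapproximability under Assumption 1

*Proof of Proposition 6.* We reduce from the problem of finding a $k$-clique in a graph on $[n]$, where $2\le k\le n$. This problem is NP-hard. Under ETH it cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$ (Chen, Huang, Kanj, & Xia, 2006).

Use $K=2k+1$ weights $(w_0,\alpha_1,\beta_1,\dots,\alpha_k,\beta_k)$. For $h\in[k]$, define the linear forms

$$g_{hv}=\beta_h-(2v+1)\alpha_h+v(v+1)w_0\quad(0\le v\le n),\qquad d_{hv}=\frac{g_{h,v-1}+g_{hv}}2\quad(1\le v\le n).$$

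Put $Z=k(n-1)$ and let the supply be $Z+1/2$. All attrition rates equal one. There are three kinds of recipient type.

- **Competitors.** There is one for each form $g_{hv}$, with that score and arrival rate one.
- **Guards.** For each $h<h'$ and each pair $(v,v')\in[n]^2$ of equal or nonadjacent vertices, there is a guard with score $d_{hv}+d_{h'v'}-w_0$. One more guard has score $k(n+1)^3w_0-\sum_{h,v}g_{hv}$. The guards have equal arrival rates, which sum to $1/4$.
- **One beneficiary.** Its score is $2^{-T}w_0$, for an integer $T$ chosen below. Its arrival rate is $\Lambda=C(Z+1)$, where $C\ge1$ is an integer at least as large as the prescribed factor.

The beneficiary earns reward one and all other types earn zero.

Admissibility forces $w_0\ge0$. If $w_0=0$, the last guard forces every $g_{hv}$ to vanish, and then all scores vanish. We may therefore normalize $w_0=1$. Equation (2) becomes $\sum_i\lambda_i\phi(ts_i)=Z+1/2$. It has a solution $t>0$, because the beneficiary has a positive score and $\Lambda>Z+1/2$. So Assumption 1 holds.

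Suppose $v_1,\dots,v_k$ form a clique, and set $\alpha_h=v_h$ and $\beta_h=v_h^2$. Then

$$g_{hv}=(v_h-v)(v_h-v-1)\in[0,n^2],\qquad d_{hv}=(v_h-v)^2,$$

so the rule is admissible. Exactly $Z$ competitors have positive scores. Competitors and guards together receive at most $Z+1/4$, and hence $V^*\ge1/4$.

Now take any admissible rule, and let $S_h=\{v:g_{hv}<1/2\}$. The sequence $(g_{hv})_v$ is nonnegative and satisfies

$$g_{h,v-1}+g_{h,v+1}=2g_{hv}+2.$$

It is therefore convex, and $S_h$ is an interval with at most two elements. Suppose every $S_h$ has two elements, say $S_h=\{v_h-1,v_h\}$. Then every $d_{hv_h}<1/2$, and nonnegativity of the guards' scores forces $v_1,\dots,v_k$ to be a clique.

Otherwise, at least $k(n+1)-(2k-1)=Z+1$ competitors have score at least $1/2$. This gives $(Z+1)\phi(t/2)\le Z+1/2$, so $t\le4Z+2$ and

$$V=\Lambda\,\phi(2^{-T}t)\le\Lambda(4Z+2)\,2^{-T}.\tag{8}$$

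The input length is $N=\mathrm{poly}(n)+O(T)$. Since $c<1$, we can choose $T$ polynomial in $n$ so that the bound in (8) is less than $2^{-N^c}/4$. Whenever a clique exists, an algorithm with ratio $2^{-N^c}$ must then return a rule from which a clique can be read. Since $K=2k+1$ and $N=\mathrm{poly}(n)$, both claims follow. □

## F. A Growing Number of Resource Types

*Proof of Proposition 7.* Take a graph on $[J]$ with independence number $\alpha$. Set $K=J$, $\lambda_i=q_i=1$, $\mu_j=\rho/J$, $R_1=1$ and $R_2=0$. Define scores by $s_{1j}=w_j$ and $s_{2j}=\sum_{k\sim j}w_k$. The load is $\rho$, and

$$\frac J\rho\,V_0(\mathbf w)=\sum_j\frac{w_j}{w_j+\sum_{k\sim j}w_k}.\tag{9}$$

Every vertex belongs to or is adjacent to any given maximum independent set. The indicator of that set is therefore admissible, and it makes (9) equal to $\alpha$.

The weighted Caro–Wei argument shows that no admissible rule does better. Give each vertex $j$ an independent exponential clock with rate $w_j$, where a clock of rate zero never rings. The vertices that ring before all their neighbours form an independent set, and its expected size is (9).

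By (3) with $\delta=\rho$, a rule achieving ratio $J^{-1+\epsilon}$ gives a value of (9) between $(1-\rho)^2J^{-1+\epsilon}\alpha$ and $\alpha$. For large $J$, this estimates $\alpha$ within a factor $J^{1-\epsilon/2}$, which is NP-hard (Zuckerman, 2007). □

## References

Amaldi, E., & Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, *147*, 181–210.

Arnosti, N., Niazadeh, R., Nuti, P., & Simon, F. (2026). Dynamic matching with abandonment: Optimal guarantees via static priority policies. *arXiv:2610.12991*.

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, *45*(3), 501–555.

Aveklouris, A., DeValve, L., Stock, M., & Ward, A. R. (2021). Matching impatient and heterogeneous demand and supply. *arXiv:2102.02710*.

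Bellare, M., & Rogaway, P. (1995). The complexity of approximating a nonlinear program. *Mathematical Programming*, *69*, 429–441.

Bertsimas, D., Farias, V. F., & Trichakis, N. (2013). Fairness, efficiency, and flexibility in organ allocation for kidney transplantation. *Operations Research*, *61*(1), 73–87.

Brieden, A. (2002). Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, *28*, 201–209.

Chen, J., Huang, X., Kanj, I. A., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, *72*(8), 1346–1367.

Désir, A., Goyal, V., & Zhang, J. (2022). Capacitated assortment optimization: Hardness and approximation. *Operations Research*, *70*(2), 893–904.

Ding, Y., McCormick, S. T., & Nagarajan, M. (2021). A fluid model for one-sided bipartite matching queues with match-dependent rewards. *Operations Research*, *69*(4), 1256–1281.

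Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *Electronic Colloquium on Computational Complexity*, TR16-128.

Feige, U., & Lovász, L. (1992). Two-prover one-round proof systems: Their power and their problems. In *Proceedings of STOC*.

Giannopoulos, P., Knauer, C., Rote, G., & Werner, D. (2009). The parameterized complexity of some geometric problems in unbounded dimension. *arXiv:0906.3469*.

Gilmour, S. (2023). *Allocating scarce resources: Modeling and optimization* (Doctoral thesis). Massachusetts Institute of Technology.

Gilmour, S., Jaillet, P., & Trichakis, N. (n.d.). *Allocating scarce resources using scoring rules: Modelling and optimization* (Manuscript). Operations Research Center, MIT.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, *63*(4), 512–530.

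Knauer, C., König, S., & Werner, D. (2013). Fixed parameter complexity and approximability of norm maximization. *arXiv:1307.6414*.

Manurangsi, P., & Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*.

Mittal, S., & Schulz, A. S. (2013). An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming*, *141*, 103–120.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, *27*(3), 763–803.

Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, *74*(4), 402–405.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, *3*, 103–128.
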